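# A Bounded Multiscale CURE Density Characterizes Closed Manifolds of Bounded Mean Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curvature regularization (CURE) penalizes the Dirichlet energy and the graph Laplacian of the coordinate functions of a data set, in the expectation that the data will then lie on a smooth manifold. We show that the manifold can be deduced from a uniform, multiscale bound on these two quantities. Let $\mu$ be a compactly supported probability measure on $\mathbb R^d$, and build the graph Laplacian from symmetrically normalized Gaussian weights. The CURE energy density is bounded over the support and over all bandwidths in $(0,1]$ if and only if $\mu$ is a positive Lipschitz density on finitely many disjoint closed $C^1$ submanifolds of bounded mean curvature. We assume no dimension, no connectivity and no convergence of the Laplacian, and there is no exceptional set. The conclusion fails if either term is dropped, if the curvature may grow like any negative power of the bandwidth, or if it is bounded only in some $L^p$ with $p<\infty$. The main step prevents a manifold from dissolving into pieces of lower dimension whose spacing tends to zero. It combines Serre's compensated integrability with a De Giorgi iteration. As an application, we identify all limits of point clouds with bounded multiscale density.

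## 1. Introduction

Many methods for missing data recovery rest on the belief that the complete data lie on a smooth manifold of low dimension. The low dimensional manifold model (LDMM) [17] turns this belief into a penalty through the identity
$$\sum_{i=1}^d|\nabla_{\mathcal M}x_i|^2=\dim\mathcal M .$$
Dong, Ju, Lu and Shi [8] noticed that this penalty tolerates singular shapes. Their CURE model adds $|\Delta_{\mathcal M}x|^2$, the squared mean curvature.

In a computation there is no manifold. There is only a cloud of points, and both terms are evaluated on a weighted graph. The $\Gamma$-convergence analysis in [8] keeps the points on a fixed flat domain. It therefore leaves open the question behind the model: *does control of the two graph quantities force the data onto a smooth manifold?*

### 1.1. Higher Order Regularization and Smoothness

We answer this question for bounds that are uniform in the point and in the bandwidth. For symmetrically normalized Gaussian weights, Theorem 3.1 says that such a bound holds exactly when the data distribution is a positive Lipschitz density on finitely many disjoint closed manifolds of bounded mean curvature. These manifolds are $C^{1,\alpha}$ for every $\alpha<1$, and their dimensions may differ.

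The continuum energy has no such property, since crossing planes and minimal cones have zero mean curvature. The graph Laplacian detects these singularities, but it has a weakness of its own. It cannot tell a manifold from a sufficiently regular discretization. For example, $n$ equally spaced points on a circle have bounded graph curvature, uniformly in $n$ and in the bandwidth. A flat torus can likewise be replaced by parallel circles. So the apparent dimension may drop as one zooms in.

The main difficulty is to show that the scale of this drop cannot tend to zero at one point while staying positive nearby. Blow-up arguments alone cannot show this. Theorem 3.3(c) exhibits exactly this behaviour when the curvature at bandwidth $r$ is $O(r^{-\beta})$, for any $\beta>0$, and such a weakening disappears under blow-up. We use instead a conservation law carried by the edges of the graph.

### 1.2. Other Related Works

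Consistency theorems for graph Laplacians [3, 5, 10] start from a smooth manifold and a smooth density. Extensions cover $p$-biharmonic equations [22] and prescribed unions of manifolds [4]. Theorem 3.1 goes in the opposite direction.

In geometric measure theory, Mattila [15] studied planar measures whose local centers of mass are exactly balanced. Mayboroda and Volberg [16] and Villa [23] related a square function of the center of mass to rectifiability, for a prescribed dimension and under density assumptions. Azzam, David and Toro [2] decomposed doubling measures into rectifiable parts of several dimensions. These rectifiability results allow exceptional null sets.

The closest smoothness results that we know are those of David, Kenig and Toro [6] and Preiss, Tolsa and Toro [20]. They assume that the masses of balls follow a fixed integer power up to a Hölder error, and obtain a $C^{1,\beta}$ manifold away from a singular set. That set can be nonempty [13]. A drop of dimension is excluded there by hypothesis.

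Several of our tools are borrowed:

- Taylor expansion of Gaussian averages comes from [19]; see also [18].
- The analyticity argument for the support comes from [12].
- The stress tensor is that of Irving and Kirkwood [11].
- The exponential integrability of the Marcinkiewicz integral is classical [9].
- The last step uses Hopf's barrier, Serre's inequality [21] and De Giorgi's iteration [7].

### 1.3. Organization of the Paper

Section 2 defines the model, Section 3 states the theorems, and Section 4 concludes. Appendix A contains preliminaries. Appendix B proves Theorem 3.1, and Appendix C proves the other results.

## 2. Curvature Regularization on a Measure: Model

### 2.1. The CURE Density

Let $\mu$ be a probability measure on $\mathbb R^d$ with compact support $\Sigma$. A *point cloud* is the empirical measure of finitely many points, with repetitions allowed. For a bandwidth $r>0$ put
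$$g_r(z)=e^{-|z|^2/2r^2},\qquad p_r(x)=\int g_r(x-y)\,d\mu(y),\qquad w_r(x,y)=\frac{g_r(x-y)}{\sqrt{p_r(x)p_r(y)}} .$$
The weight $w_r$ is the symmetric normalization of [5] with exponent $1/2$. It requires no knowledge of a dimension. The graph Laplacian is
$$GL_ru(x)=\frac2{r^2}\int w_r(x,y)\,(u(y)-u(x))\,d\mu(y).$$
The degree-normalized Dirichlet density of the coordinates, and their graph curvature, are
$$e_r(x)=\frac1{r^2p_r(x)}\int g_r(x-y)|x-y|^2\,d\mu(y),\qquad H_r=GL_r\,\mathrm{id}.$$
Fix $\lambda>0$. For $0\le\varepsilon<1$ define
$$\mathrm{CURE}_\varepsilon(\mu)=\sup_{\varepsilon<r\le1}\ \sup_{x\in\Sigma}\ \big(e_r(x)+\lambda|H_r(x)|^2\big).$$

The energy in [8] is an integral at one bandwidth. We take suprema, and both changes are needed for a smoothness theorem. A single bandwidth gives no information, because the density of any finite set tends to zero as $r\to0$. Integral bounds are ruled out by Theorem 3.3(d).

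**Definition 2.1.** The measure $\mu$ is *regular* if $\mu=\sum_{i=1}^N\theta_i\,\mathcal H^{k_i}|_{M_i}$, where:

1. the $M_i$ are disjoint, compact, connected, embedded $C^1$ submanifolds without boundary, of dimensions $k_i\ge0$;
2. each $M_i$ has bounded weak mean curvature, that is, $\int_{M_i}\operatorname{div}_{M_i}\xi=-\int_{M_i}H\cdot\xi$ for some $H\in L^\infty$ and all $C^1$ vector fields $\xi$;
3. each $\theta_i$ is positive and Lipschitz.

By Allard's theorem [1], such manifolds are $C^{1,\alpha}$ for every $\alpha<1$.

### 2.2. CURE for Missing Data Recovery

Let $\Omega\subset\mathbb R^d$ be a closed ball. An incomplete record is described by a nonempty closed set $F_i\subset\Omega$, for instance the set of points with the observed coordinates. Given $F_1,\dots,F_m$, let $\mathcal A$ be the set of probability measures on $\Omega$ whose support meets every $F_i$. The discrete recovery problem is to minimize $\mathrm{CURE}_\varepsilon$ over point clouds in $\mathcal A$. No manifold appears in this formulation.

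## 3. Asymptotic Analysis

**Theorem 3.1.** *A compactly supported probability measure $\mu$ satisfies $\mathrm{CURE}_0(\mu)<\infty$ if and only if it is regular. In that case, as $r\to0$, $e_r\to k_i$ uniformly on $M_i$, and $H_r\to H+\nabla_{M_i}\log\theta_i$ weakly-\* in $L^\infty(M_i)$.*

A bound on $e_r$ alone is equivalent to the doubling property of $\mu$ (Appendix A.1). For the usual normalized graph Laplacian, it need not be assumed separately.

**Corollary 3.2.** *Let $\mu$ be a compactly supported probability measure. Suppose that for every affine function $u$,*
$$\sup_{0<r\le1}\ \sup_{x\in\Sigma}\ \frac1{r^2}\Big|u(x)-\int w_r(x,y)u(y)\,d\mu(y)\Big|<\infty .$$
*Then $\mu$ is regular.*

In the next theorem, "bounded" means uniformly for $x\in\Sigma$ and $0<r\le1$.

**Theorem 3.3 (Sharpness).**

*(a) Every nonempty compact set is the support of a measure with $e_r$ bounded.*

*(b) There is a measure with $H_r$ bounded whose compact support is countably infinite.*

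*(c) For every $\beta>0$ there is a measure with $e_r$ and $r^\beta H_r$ bounded whose compact support is countably infinite.*

*(d) For every $1\le p<\infty$ there is a measure with $e_r$ and $\int|H_r|^p\,d\mu$ bounded whose support consists of three segments with a common endpoint.*

**Theorem 3.4 (Compactness and $\Gamma$-convergence).** *Let $0<\varepsilon_n\to0$.*

*(i) If $\mu_n\in\mathcal A$ and $\sup_n\mathrm{CURE}_{\varepsilon_n}(\mu_n)<\infty$, then a subsequence converges weakly to a regular measure $\mu\in\mathcal A$. Along it, the supports converge in Hausdorff distance and $\mathrm{CURE}_0(\mu)\le\liminf\mathrm{CURE}_{\varepsilon_n}(\mu_n)$.*

*(ii) Every regular $\mu\in\mathcal A$ is a weak limit of point clouds $\mu_n\in\mathcal A$ with $\limsup\mathrm{CURE}_{\varepsilon_n}(\mu_n)\le\mathrm{CURE}_0(\mu)$.*

*(iii) Point clouds that solve the discrete recovery problems up to errors tending to zero converge, along a subsequence, to a regular minimizer of $\mathrm{CURE}_0$ on $\mathcal A$.*

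## 4. Conclusion and Future Work

In their uniform multiscale form, the two terms of CURE characterize positive Lipschitz densities on closed manifolds of bounded mean curvature, and neither term does so alone.

Some questions remain. Our proof needs weights that are symmetric and have bounded row sums, so it does not cover the random walk normalization $g_r(x-y)/p_r(x)$. Its constants come from compactness and are not explicit. Theorem 3.4 describes the geometry of minimizers. It does not say that they recover a given ground truth, or that the alternating algorithm of [8] finds them.

## Appendix A. Preliminaries

We write $a\lesssim b$ for $a\le Cb$, and $a\approx b$ when also $b\lesssim a$.

### A.1. Doubling Measures

We have $e_r=r\partial_r\log p_r$. If $e_r\le E$ with $E\ge1$, then $p_{ar}\le a^Ep_r$ for $a\ge1$ and $ar\le1$. Chebyshev's inequality also gives
$$e^{-1/2}\mu(B(x,r))\le p_r(x)\le2\mu(B(x,2\sqrt E\,r)).\tag{A.1}$$
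Hence $\mu$ is *doubling*: $\mu(B(x,2r))\le C_0\,\mu(B(x,r))$ for $x\in\Sigma$ and $r>0$.

For the rest of this appendix, $\mu$ is any doubling Radon measure, and constants depend on $d$ and $C_0$. Put
$$q_r(z)=\int g_r(z-y)\,p_r(y)^{-1/2}d\mu(y),\qquad f_r=2\log q_r .$$
Let $P_{x,r}$ and $Q_{x,r}$ be the probability measures proportional to $g_r(x-\cdot)\mu$ and $g_r(x-\cdot)p_r^{-1/2}\mu$. Summing over annuli gives, for $x,y\in\Sigma$,
$$p_r(x)\approx q_r(x)^2\approx\mu(B(x,r)),\qquad\mu(B(y,r))\lesssim(1+|x-y|/r)^C\mu(B(x,r)).\tag{A.2}$$
It also shows that $P_{x,r}$ and $Q_{x,r}$ give mass $\lesssim e^{-a^2/4}$ to the complement of $B(x,ar)$. In particular, doubling implies that $e_r$ is bounded.

The measure $w_r(x,\cdot)\mu$ is a multiple of $Q_{x,r}$, with total mass $q_r/\sqrt{p_r}\approx1$. Differentiating under the integral, we find
$$H_r=\frac{q_r}{\sqrt{p_r}}\nabla f_r,\qquad A_r(x):=I+\frac{r^2}2D^2f_r(x)=\frac{\operatorname{Cov}Q_{x,r}}{r^2}.$$
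The mean of $Q_{x,r}$ is $x+\frac{r^2}2\nabla f_r(x)$. Higher derivatives of $f_r$ are scaled cumulants, so for $m\ge1$,
$$|D^mf_r|\le C_mr^{-m}\quad\text{within distance }2r\text{ of }\Sigma.\tag{A.3}$$

For $x\in\Sigma$ let $\mu^{x,r}(F)=\mu(x+rF)/\mu(B(x,r))$. Any sequence of such rescalings has a subsequence converging weakly to a doubling measure. The supports converge locally in Hausdorff distance, because small balls centered on them have mass bounded below. By the tail bounds, $p_s$ and $q_s$ converge locally uniformly with all derivatives, for each $s>0$.

### A.2. Three Lemmas

**Lemma A.1.** *Fix $x\in\Sigma$, $r>0$, $m\ge1$, $c\in\mathbb R$ and $\epsilon\ge0$, and let $\tau(y)=1+|y-x|/r$. If $|f_r-c|\le\epsilon\tau^m$ on $\Sigma$, then $|\log p_r-c|\le C_m\epsilon\tau^m$ on $\Sigma$.*

*Proof.* Let $u=\log p_r-c$. By the definition of $q_r$,
$$f_r(y)-c=2u(y)+2\log\int e^{-u/2}\,dP_{y,r}.$$
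Jensen's inequality, applied to $P_{y,r}$ and to $Q_{y,r}$, places the last term between $-\int u\,dP_{y,r}$ and $-\int u\,dQ_{y,r}$. Therefore
$$|u(y)|\le\tfrac12\epsilon\tau(y)^m+\tfrac12\max\Big(\int|u|\,dP_{y,r},\int|u|\,dQ_{y,r}\Big).$$
Choose $a$ so large that both averages of $(a+\tau)^m$ are at most $\frac32(a+\tau(y))^m$. The number $M=\sup_\Sigma|u|/(a+\tau)^m$ is finite by (A.2), and it satisfies $M\le\frac12\epsilon+\frac34M$. ∎

**Lemma A.2.** *If $|\nabla f_R|\le\Lambda$ on $\Sigma$, then for $x,y\in\Sigma$ and $r>0$,*
$$|(I-A_R(x))(y-x)|\lesssim\Lambda R^2+|y-x|^2/R,\tag{A.4}$$
$$\|(I-A_R(x))A_r(x)^{1/2}\|\lesssim\Lambda R^2/r+r/R.\tag{A.5}$$

*Proof.* For $|y-x|\le R$, expand $\nabla f_R(y)-\nabla f_R(x)$ and use (A.3). For $|y-x|>R$, use $\|A_R\|\lesssim1$. This proves (A.4). Squaring it and integrating against $Q_{x,r}$ gives (A.5). ∎

**Lemma A.3.** *For $N\ge1$ there is $\eta_N>0$ with the following property. If $B$ is a ball of radius $t$ and dimension at most $d$, and $F\subset B$ is $\eta_Nt$-dense in $B$, then every smooth $G$ satisfies*
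$$\sup_B|G|\le2\sup_F|G|+C_Nt^N\sup_B|D^NG|.$$

*Proof.* For polynomials of degree less than $N$, this follows from Markov's inequality. Apply it to the Taylor polynomial of $G$. ∎

### A.3. Compensated Integrability

Let $T$ be a smooth, compactly supported field of positive semidefinite symmetric matrices on $\mathbb R^k$. Serre's inequality [21, Theorem 2.3] gives, for $k\ge2$,
$$\big\|(\det T)^{1/k}\big\|_{L^{k/(k-1)}}\le C_k\|\operatorname{div}T\|_{L^1}.\tag{A.6}$$
For $k=1$ the same estimate, with $L^\infty$ on the left, is elementary.

## Appendix B. Proof of Theorem 3.1

Until B.7, assume $\mathrm{CURE}_0(\mu)<\infty$. Then $\mu$ is doubling, and $|\nabla f_r|\le\Lambda$ on $\Sigma$ for some $\Lambda\ge1$ and all $r\le1$. Constants may now depend on $\mu$.

### B.1. Transition Scales and Flatness

Let $a_1(x,r)\ge\dots\ge a_d(x,r)$ be the eigenvalues of $A_r(x)$. Let $0<\sigma\le\frac12$. By (A.5), there are $K(\sigma)\ge K(\frac12)\ge2$ and $0<c(\sigma)\le r_0:=c(\frac12)<1$ such that, for $r\le c(\sigma)$,
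$$a_j(x,r)\ge\sigma\quad\Longrightarrow\quad a_j(x,R)\ge\tfrac12\quad\text{for }K(\sigma)r\le R\le K(\sigma)^2r.$$
Iterating with $\sigma=\frac12$ extends the conclusion to $K(\sigma)r\le R\le r_0$.

Define the *transition scales*
$$\rho_j(x)=\inf\big(\{r\le r_0:a_j(x,r)\ge\tfrac12\}\cup\{r_0\}\big),\qquad\rho_0=0,\qquad\rho_{d+1}=r_0 .$$
They are nondecreasing in $j$. For $1\le j\le d$, the preceding implication gives
$$a_j(x,r)\ge\tfrac12\ \text{ if }\ C\rho_j(x)<r\le r_0,\qquad a_j(x,r)<\sigma\ \text{ if }\ r\le c_\sigma\rho_j(x).\tag{B.1}$$
Moreover,
$$\rho_j(y)\lesssim\rho_j(x)+|x-y|.\tag{B.2}$$
To see this, let $R$ be a large multiple of the right side. If $0<R<r_0$, then (B.1) and (A.3) give $a_j(y,R)\ge\frac14$, and hence $R>c_{1/4}\rho_j(y)$. The other cases are trivial.

**Lemma B.1.** *Let $\nu$ be a doubling measure on $\mathbb R^j$ with $0\in\operatorname{supp}\nu$. Suppose that, for all $s>0$, $\nabla f_s=0$ on $\operatorname{supp}\nu$ and $A_s(0)\ge\frac12I$. Then $\nu$ is a multiple of Lebesgue measure.*

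*Proof.* Assume $j\ge1$. Each $q_s$ extends to an entire function. Choose $c_s>0$ so that
$$\Theta=\sum_{s\in\mathbb Q_+}c_s\sum_i(\partial_iq_s)^2$$
converges locally uniformly on $\mathbb C^j$. The real zero set of $\Theta$ contains $\operatorname{supp}\nu$ and is locally connected [14]. By Sard's theorem, each $q_s$ is constant on its connected components. So there is one neighborhood of $0$ in $\operatorname{supp}\nu$ on which every $q_s$ is constant.

Let $\nu'$ be a limit of $\nu^{0,r_i}$ with $r_i\to0$. It satisfies the same hypotheses, and now every $q_s$ is constant on all of $\operatorname{supp}\nu'$. By Lemma A.1, so is every $p_s$, and thus $P_{0,s}=Q_{0,s}$. Letting $r\to0$ in (A.5), with $\Lambda=0$, gives $A_s(0)=I$. Hence $e_s(0)=j$ and $p_s=cs^j$ on $\operatorname{supp}\nu'$. It follows that $\nu'$ is absolutely continuous.

If $\Theta\not\equiv0$, then $\operatorname{supp}\nu'$ lies in the zero set of the leading homogeneous term of $\Theta$. That set is Lebesgue null, so $\Theta\equiv0$.

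Thus the functions $q_s$ of $\nu$ are constant on $\mathbb R^j$. Lemma A.1 makes $p_s$ constant on $\operatorname{supp}\nu$. Then $p_s$ is a multiple of $q_s$, so it is constant everywhere. Letting $s\to0$ finishes the proof. ∎

Call $(x,r)$ *$(j,\eta)$-flat* if there is a $j$-dimensional subspace $V$, with orthogonal projection $\Pi$, such that:

- $\|A_r(x)-\Pi\|\le\eta$ and $|e_r(x)-j|\le\eta$;
- every point of $(x+V)\cap B(x,r)$ is within $\eta r$ of $\Sigma$.

**Lemma B.2.** *If $\rho_j(x_i)/r_i\to0$ and $r_i/\rho_{j+1}(x_i)\to0$, then every limit of $\mu^{x_i,r_i}$ is a multiple of $\mathcal H^j$ on a $j$-dimensional subspace. Consequently, for each $\eta>0$ there is $K_\eta$ such that $(x,r)$ is $(j,\eta)$-flat whenever*
$$K_\eta\,\rho_j(x)\le r\le\rho_{j+1}(x)/K_\eta .$$

*Proof.* Since $r_i\to0$, the limit has $\nabla f_s=0$ on its support. By (B.1), $A_s(0)$ has rank $j$ and its nonzero eigenvalues are at least $\frac12$, for every $s$. The measure $Q_{0,s}$ has mean zero and the same null sets as the limit. So the limit lives on a $j$-dimensional subspace, and Lemma B.1 applies. The last assertion follows by contradiction. ∎

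### B.2. A Sard-Type Estimate

The set $\Sigma$ may be disconnected, so we cannot simply integrate $\nabla f_s$ along it. The next lemma provides a substitute.

**Lemma B.3.** *For $0<\gamma\le1$ there is $C_\gamma$ such that, for all small $s$ and all $x,y\in\Sigma$ with $|x-y|\le s^{1+\gamma}$,*
$$|f_s(x)-f_s(y)|\le C_\gamma|x-y|.$$

*Proof.* Let $\gamma'=\gamma/(3d+3)$ and $s_i=s^{1+i\gamma'}$. Fix an integer $N\ge1/\gamma'$ and take $\eta$ small in terms of $\eta_N$.

One of the $d+1$ intervals $(s_{3i+3},s_{3i})$, $0\le i\le d$, contains none of $\rho_1(x),\dots,\rho_d(x)$. Put $R=s_{3i+1}$ and $r=s_{3i+2}$. For small $s$, both $(x,R)$ and $(x,r)$ are $(j,\eta)$-flat with the same $j$, and $|x-y|\le r/2$. Let $V$ and $\Pi$ belong to the scale $R$. Since $R^2/r+r/R\to0$, (A.5) shows that the subspace at scale $r$ is within angle $C\eta$ of $V$.

Consider
$$\Psi(z)=\Pi(z-x)-\tfrac{R^2}2\,\Pi^\perp\big(\nabla f_R(z)-\nabla f_R(x)\big).$$
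We have $D\Psi(x)=I-\Pi^\perp A_R(x)=I+O(\eta)$ and $|D^m\Psi|\lesssim R^{1-m}$ on $B(x,R)$. So $\Psi$ has an inverse on $B(0,cR)$ satisfying the same bounds. For $z\in\Sigma$,
$$|\Psi(z)-\Pi(z-x)|\le\Lambda R^2 .$$

Let $G=\nabla f_s\circ\Psi^{-1}$. Then $|DG|\lesssim s^{-2}$ and $|D^NG|\lesssim s^{-1}R^{-N}$. The points $\Pi(z-x)$, with $z\in\Sigma\cap B(x,2r)$, are $C\eta r$-dense in $V\cap B(0,r/2)$. At each of them,
$$|G|\le\Lambda+C\Lambda R^2/s^2\lesssim1 .$$
Lemma A.3 gives $|G|\lesssim1+s^{-1}(r/R)^N\lesssim1$ on $V\cap\overline B(0,r/2)$.

The same bound holds on the $\Lambda R^2$-neighborhood of this disc. That neighborhood is convex and contains $\Psi(x)$ and $\Psi(y)$. Now integrate $\nabla f_s$ along the preimage of the segment joining them, which has length $\lesssim|x-y|$. ∎

### B.3. Geometry Near a Point

Fix $x_0\in\Sigma$, and allow constants to depend on it. Let $k$ be the largest index with $\rho_k(x_0)=0$, and write
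$$h=\rho_k .$$
By (B.2), $\rho_{k+1}$ is bounded below near $x_0$, and $h(x)\lesssim|x-x_0|$. Our aim is to prove that $h$ vanishes near $x_0$.

There are $K$ and $r_1$ such that $(x,r)$ is $(k,\frac1{100})$-flat for $x$ near $x_0$ and $Kh(x)\le r\le r_1$. In this range, let $\Pi_r(x)$ be the spectral projection of $A_r(x)$ onto its top $k$ eigenvalues.

By (A.5), $\|\Pi_R-\Pi_t\|\lesssim R^2/t+t/R$. Compare two scales in $[R/2,R]$ with the common scale $t=\max(Kh(x),R^{3/2})$, and then sum over dyadic scales. Together with (A.4), this gives, for $Kh(x)\le r\le R\le r_1$ and $y\in\Sigma$,
$$\|\Pi_R(x)-\Pi_r(x)\|\lesssim R^{1/2}+h(x)/r,\tag{B.3}$$
$$|\Pi_R(x)^\perp(y-x)|\lesssim R^2+|y-x|^2/R.\tag{B.4}$$

If $k=0$, then (B.4) with $R=|y-x_0|^{2/3}$ shows that $x_0$ is isolated. Assume from now on that $k\ge1$.

Enlarge $K$, decrease $r_1$, and choose $\ell_0$ small. By (B.3), we can arrange that all these projections, for $x\in\Sigma_0:=\Sigma\cap\overline B(x_0,\ell_0)$, are within $\frac1{100}$ of one fixed projection $\pi$. Identify its range with $\mathbb R^k$. If $|x-y|\ge Kh(x)$, then (B.4) with $R=|x-y|^{2/3}$ gives $|\pi x-\pi y|\ge|x-y|/2$. Hence
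$$|x-y|\le2|\pi x-\pi y|+Kh(x)\qquad(x,y\in\Sigma_0).\tag{B.5}$$

### B.4. A Lower Bound for the Density

For $x\in\Sigma\cap B(x_0,\ell_0/2)$ put
$$\omega(x,r)=\sup_{y\in\Sigma_0}\frac{h(y)^{k+1}\,r}{(r+|y-x|)^{k+2}} .$$

**Lemma B.4.** *There is $r_2>0$ such that, for these $x$ and $0<r\le r_2$,*
$$|e_r(x)-k|\lesssim\epsilon:=r^{1/12}+h(x)/r+\omega(x,r).$$

*Proof.* We may assume that $\epsilon$ is small, and in particular that $r\ge Kh(x)$. Let $R=r^{2/3}$. We first show that, for $y\in\Sigma$ and $\tau=1+|y-x|/r$,
$$|f_r(y)-f_r(x)|\lesssim\epsilon\,\tau^{k+3}.\tag{B.6}$$
The left side is always $\lesssim\tau$, by (A.2). This settles the case $\tau\ge r^{-1/12}$.

Otherwise, let $h^*$ be the supremum of $h$ on $\Sigma\cap B(x,10\tau r)$. Then $(h^*/r)^{k+1}\lesssim\omega\,\tau^{k+2}$. Take $\eta$ small in terms of $\eta_{k+1}$, and put $t=\max(K_\eta h^*,r^{13/12})$. If $t>r$, the trivial bound again suffices. So let $t\le r$.

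By (B.4), $\Sigma\cap B(x,10\tau r)$ is within $Cr^{7/6}$ of the plane $L=x+\operatorname{range}\Pi_R(x)$. For small $r$ this distance is less than $\eta t$. Each $y'\in\Sigma\cap B(x,5\tau r)$ is $(k,\eta)$-flat at scale $t$, so its subspace is within angle $C\eta$ of $L$. It follows that $L\cap B(y',t/2)$ is within $C\eta t$ of $\Sigma$. By connectedness, the same holds for all of $L\cap B(x,3\tau r)$.

At the projections onto $L$ of these points of $\Sigma$, we have $|\nabla f_r|\lesssim r^{-5/6}$. Lemma A.3, with $N=k+1$ and balls of radius $t$, gives
$$r|\nabla f_r|\lesssim r^{1/6}+(t/r)^{k+1}\quad\text{on }L\cap B(x,2\tau r).$$
Integrating from $x$ to the projection of $y$, and then to $y$, proves (B.6).

Lemma A.1 and (A.2) now give $dQ_{x,r}/dP_{x,r}=1+O(\epsilon\tau^C)$. Hence $e_r(x)=\operatorname{tr}A_r(x)+O(\epsilon)$.

Apply (A.5) at the outer scale $r$ and the inner scale $\max(Kh(x),r^{3/2})$. It shows that the top $k$ eigenvalues of $A_r(x)$ are $1+O(\epsilon)$. The remaining eigenvalues have sum at most $\operatorname{tr}(\Pi_R^\perp A_r)$, which is $\lesssim r^{2/3}$ by (B.4). ∎

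**Lemma B.5.** *There are a function $S\ge0$ on $\mathbb R^k$ and an exponent $b\ge1$ with the following properties.*

*(i) If $x\in\Sigma\cap B(x_0,\ell_0/2)$, $h(x)\le r\le r_2$ and $|u-\pi x|\le r$, then $r^{-k}\mu(B(x,r))\gtrsim e^{-S(u)}$.*

*(ii) $\int_Ee^{-S}\gtrsim|E|^b$ for all measurable $E\subset B(\pi x_0,2)$.*

*Proof.* Let $\hat h(v)=\inf_{y\in\Sigma_0}(h(y)+|v-\pi y|)$. This function is 1-Lipschitz, and $\hat h(\pi y)\approx h(y)$ by (B.2) and (B.5). Let $D=B(\pi x_0,2)$. For $s\ge h(x)$, integration over the balls $B(\pi y,\hat h(\pi y)/2)$ gives
$$\omega(x,s)\lesssim\int_D\frac{\hat h(v)\,s}{(s+|v-\pi x|)^{k+2}}\,dv .$$
Under the assumptions of (i), $\hat h(v)+|v-u|\le2(r+|v-\pi x|)$. Therefore
$$\int_r^{r_2}\omega(x,s)\frac{ds}s\lesssim S_0(u):=\int_D\frac{\hat h(v)}{(\hat h(v)+|v-u|)^{k+1}}\,dv .$$
Since $e_s=s\partial_s\log p_s$, Lemma B.4 proves (i) with $S=CS_0$.

Let $\mathsf M$ be the Hardy–Littlewood maximal operator. For $\phi\ge0$ and $p\ge2$,
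$$\int S\phi\lesssim\int_D\mathsf M\phi\lesssim p\,\|\phi\|_{L^{p'}} .$$
So $\|S\|_{L^p}\lesssim p$, and $|\{S>Cp\}|\le e^{-p}$. Taking $p=\max(2,\log(2/|E|))$ proves (ii). ∎

### B.5. The Dimension Does Not Drop

**Proposition B.6.** *The function $h$ vanishes on $\Sigma\cap B(x_0,\ell_1)$, where $\ell_1=\ell_0/40$.*

*Proof.* Put $\gamma_0=1/(bk)$ and fix $0<\delta<\min(\frac16,\frac{\gamma_0}3)$.

**Step 1: a cutoff that detects the dimension.** Let $s_1=r^{1-\delta}$ and $s_2=r^{1-2\delta}$. Let $\Phi:\mathbb R\to[0,1]$ be Lipschitz, equal to $0$ below $k-\frac23$ and to $1$ above $k-\frac13$. Define
$$\chi_r(x)=\Phi\Big(\frac{f_{s_2}(x)-f_{s_1}(x)}{\log(s_2/s_1)}\Big).$$
By (A.2), the quotient is the average of $e_s(x)$ over $[s_1,s_2]$ with respect to $ds/s$, up to a uniform error $o(1)$. By Lemma B.2, all scales are flat outside a set of bounded logarithmic measure. So, for small $r$ and $x\in\Sigma_0$,
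$$\chi_r(x)=1\ \text{ if }h(x)\le s_1,\qquad\chi_r(x)=0\ \text{ if }h(x)\ge s_2 .$$
Lemma B.3 gives $|\chi_r(x)-\chi_r(y)|\lesssim|x-y|$ for $x,y\in\Sigma$ with $|x-y|\le r^{1-\delta/2}$.

**Step 2: the stress tensor.** Let $0\le\psi\le1$ be $\mathsf L$-Lipschitz and supported in $B(x_0,\ell_0/2)$, and put $\zeta=\psi\chi_r$. The bound on $H_r$, Step 1 and the Gaussian tails give
$$\Big|r^{-2}\int w_r(x,y)\,\zeta(y)(y-x)\,d\mu(y)\Big|\lesssim1+\mathsf L\qquad(x\in\Sigma).$$
Write $v=\pi(y-x)$. Define a positive semidefinite matrix measure $T$ on $\mathbb R^k$ by
$$\langle T,F\rangle=r^{-2}\iint w_r(x,y)\zeta(x)\zeta(y)\int_0^1v\cdot F(\pi x+tv)\,v\;dt\,d\mu(x)\,d\mu(y).$$
For $F=D\xi$, the inner integral equals $v\cdot(\xi(\pi y)-\xi(\pi x))$. The symmetry of $w_r$ therefore yields
$$|\langle T,D\xi\rangle|\le C(1+\mathsf L)\int\zeta\,|\xi\circ\pi|\,d\mu.\tag{B.7}$$
The matrices $M_r(x)=r^{-2}\int w_r(x,y)\,v\otimes v\,d\mu(y)$ are uniformly bounded. They satisfy $M_r(x)\ge cI$ when $x\in\Sigma_0$ and $Kh(x)\le r\le r_1$. This lower bound survives if the integral is restricted to $B(x,a_0r)$, for a large fixed $a_0$.

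Suppose now, for a contradiction, that $h(x_1)>0$ for some $x_1\in\Sigma\cap B(x_0,\ell_1)$.

**Step 3: the zero set of $h$ is null.** Let $Z=\{x\in\Sigma_0:h(x)=0\}$. By (B.2) and (B.5), the point $u_1=\pi x_1$ has positive distance from $\pi Z$. Put
$$\varphi(u)=(4\ell_1^2-|u-u_1|^2)_+^m .$$
Choose $\psi=1$ on $B(x_0,\ell_0/4)$. By (B.5), $\psi=1$ at every point of $Z$ that projects into $\operatorname{supp}\varphi$.

Let $C_1$ be the constant in (B.7) for this $\psi$. The positive part of $D^2\varphi$ carries a factor $m(m-1)$, whereas its negative part and $\nabla\varphi$ carry a factor $m$. So, for large $m$ and all $r\le r_1$,
$$M_r(x):D^2\varphi(\pi x)-C_1|\nabla\varphi(\pi x)|\ge\varphi(\pi x)^{1-2/m}\qquad(x\in Z).$$
As $r\to0$,
$$\langle T,D^2\varphi\rangle=\int\zeta^2\,M_r:D^2\varphi(\pi x)\,d\mu+o(1).$$
Also, $\chi_r=1$ on $Z$ and $\chi_r\to0$ pointwise on $\Sigma_0\setminus Z$. Using (B.7) with $\xi=\nabla\varphi$, we obtain $\int_Z\varphi(\pi x)^{1-2/m}d\mu\le0$. Hence
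$$\mu(Z\cap B(x_0,\ell_1))=0.\tag{B.8}$$

**Step 4: iteration.** For a small $t_0>0$, put
$$t_{n+1}=t_n^{1+3\delta},\qquad B_n=B\big(x_0,(\tfrac12+2^{-n-1})\ell_1\big),$$
$$U_n=\{x\in\Sigma\cap B_n:h(x)\le t_n\},\qquad m_n=\mu(U_n).$$
By (B.8), $m_0\to0$ as $t_0\to0$. The constants below are independent of $n$ and $t_0$.

Use the bandwidth $r=t_{n+1}/\kappa$. By (B.2), we can fix $\kappa<1$ so small that $Kh\le r$ on $\Sigma\cap B(x,\kappa r)$ for all $x\in U_{n+1}$. Take $\psi$ supported in $B_n$ and equal to $1$ on the ball halfway between $B_{n+1}$ and $B_n$, with $\mathsf L\lesssim2^n$.

Since $(1+3\delta)(1-2\delta)>1$, we have $s_2\le t_n$ when $t_0$ is small. Thus $\zeta\le1_{U_n}$ on $\Sigma$. For small $t_0$, we also have $\zeta=1$ on $\Sigma\cap B(x,(a_0+1)r)$ for every $x\in U_{n+1}$.

Convolve $T$ with a nonnegative mollifier that is at least $cr^{-k}$ on $B(0,(a_0+2)r)$. By Step 2 and doubling, the result $\widetilde T$ satisfies
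$$\|\operatorname{div}\widetilde T\|_{L^1}\lesssim2^nm_n,\qquad\widetilde T\ge c\,r^{-k}\mu(B(x,r))\,I\quad\text{on }B(\pi x,r),\ x\in U_{n+1}.$$

Choose a maximal family of points $y_i\in U_{n+1}$ whose balls $B(\pi y_i,r)$ are disjoint. Let $E$ be the union of these balls, and let
$$\vartheta=\sum_ir^{-k}\mu(B(y_i,r))\,1_{B(\pi y_i,r)} .$$
By (B.5) and doubling, $m_{n+1}\lesssim\int\vartheta$. By Lemma B.5, Hölder's inequality and (A.6),
$$|E|^b\lesssim\int\vartheta\lesssim2^nm_n|E|^{1/k}.$$
Since $|E|\lesssim1$, this first gives $|E|\lesssim(2^nm_n)^{1/b}$. Substituting back, we get
$$m_{n+1}\lesssim(2^nm_n)^{1+\gamma_0}.$$
If $t_0$, and hence $m_0$, is small enough, it follows that $m_n\le\exp(-(1+\gamma_0)^n)$.

On the other hand, $h(x_0)=0$, so (B.2) shows that $U_n$ contains $\Sigma\cap B(x_0,ct_n)$. By doubling,
$$m_n\gtrsim t_n^C=\exp\big(-C(1+3\delta)^n\log(1/t_0)\big).$$
Since $3\delta<\gamma_0$, the two bounds contradict each other for large $n$. ∎

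### B.6. Regularity

We now work in a small neighborhood of $x_0$, where $h=0$. By (B.3), $\Pi_r(x)$ converges uniformly to a continuous projection $\Pi(x)$. By (B.3) and (B.4),
$$|\Pi(x)^\perp(y-x)|\lesssim|y-x|^{4/3}.$$
By (B.5), $\pi$ is bi-Lipschitz on this part of $\Sigma$.

Its image contains a neighborhood of $\pi x_0$. Indeed, suppose that a nearby point $u$ is omitted, and choose $y\in\Sigma\cap\overline B(x_0,\ell_1/2)$ minimizing $|u-\pi y|$. By (B.5), $y$ is close to $x_0$. Flatness at $y$, at a small scale, produces a point of $\Sigma$ whose projection is closer to $u$. This is a contradiction.

Thus $\Sigma$ is a $C^1$ graph near $x_0$, with tangent projections $\Pi(x)$. Since $x_0$ was arbitrary and $\Sigma$ is compact, $\Sigma$ is a finite disjoint union of closed connected $C^1$ manifolds.

Near $x_0$ we now have $\omega(x,r)\lesssim r$, so Lemma B.4 gives $|e_r-k|\lesssim r^{1/12}$. Hence $(2\pi)^{-k/2}r^{-k}p_r$ converges uniformly to a positive continuous function $\theta$. (Here $2\pi$ is the number.) All blow-ups are flat by Lemma B.2, so
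$$\frac{\mu(B(x,r))}{\mathcal H^k(\Sigma\cap B(x,r))}\to\theta(x),\qquad\frac{q_r(x)^2}{p_r(x)}\to1 .$$
The first limit gives $\mu=\theta\,\mathcal H^k|_\Sigma$. The second shows that $f_r-k\log r$ converges to $\log\theta$ plus a constant. Each $f_r$ is $\Lambda$-Lipschitz along curves in $\Sigma$, so $\log\theta$ is too.

Finally, for a $C^1$ vector field $\xi$, symmetry and flatness give
$$\int\xi\cdot H_r\,d\mu=-r^{-2}\iint w_r(x,y)\,(y-x)\cdot(\xi(y)-\xi(x))\,d\mu\,d\mu\ \longrightarrow\ -\int\operatorname{div}_\Sigma\xi\,d\mu .$$
Thus $|\int\operatorname{div}_\Sigma\xi\,d\mu|\lesssim\int|\xi|\,d\mu$. This estimate extends to Lipschitz fields by approximation in charts. Applying it to $\xi/\theta$ shows that each component has bounded weak mean curvature $H$. The same identity identifies the weak-\* limit of $H_r$ as $H+\nabla_\Sigma\log\theta$. So $\mu$ is regular.

### B.7. The Converse

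A regular measure is doubling, so $e_r$ is bounded. Interactions between different components are exponentially small as $r\to0$. It is therefore enough to bound $H_r$ for one component $M$ of dimension $k\ge1$.

Fix $x\in M$, and write $z=y-x$ and $\mathbf m(r)=\int_Mg_r(z)\,z\,d\mathcal H^k(y)$. For a unit vector $v$, consider the field $\xi=g_r(z)\big((z\cdot v)z+r^2v\big)$. Its tangential divergence is
$$\operatorname{div}_M\xi=g_r(z)\,(z\cdot v)\Big(k-\frac{|z|^2}{r^2}+\frac{|z^\perp|^2}{r^2}\Big),$$
where $z^\perp$ is the component normal to $M$ at $y$. Since $M$ is $C^{1,1/2}$, we have $|z^\perp|^2\lesssim|z|^3$. The bound on the mean curvature then gives
$$|k\,\mathbf m(r)-r\,\mathbf m'(r)|\lesssim r^{k+2}.$$
Also $r^{-k}\mathbf m(r)\to0$ as $r\to0$. Integrating, we find $|\mathbf m(r)|\lesssim r^{k+2}$. Consequently, for every Lipschitz function $a$ on $M$,
$$\Big|\int_Mg_r(z)\,z\,a(y)\,d\mathcal H^k(y)\Big|\lesssim r^{k+2}\big(\|a\|_\infty+\operatorname{Lip}a\big).$$
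With $a=\theta$, this shows that $r^{-k}p_r\approx1$ is Lipschitz on $M$, uniformly in $r$. With $a=\theta\,(r^{-k}p_r)^{-1/2}$, it gives $|H_r|\lesssim1$. This completes the proof of Theorem 3.1. ∎

## Appendix C. Proofs of the Remaining Results

### C.1. Proof of Corollary 3.2

The hypothesis bounds $H_r$. It also gives $\int w_r(x,y)\,d\mu(y)\ge\frac12$ for small $r$.

On any cube of side $r$, the integral of $1/p_r$ against $\mu$ is at most $e^{d/2}$. By the Cauchy–Schwarz inequality, for any Borel set $F$,
$$\int_Fw_r(x,y)\,d\mu(y)\le\Big(\int_F\frac{g_r(x-y)}{p_r(x)}\,d\mu(y)\Big)^{1/2}\Big(\int_F\frac{g_r(x-y)}{p_r(y)}\,d\mu(y)\Big)^{1/2}.$$
For $a=a(d)$ large, the complement of $B(x,ar)$ therefore contributes at most $\frac14$. Taking $F=B(x,ar)$, we get $p_r(x)\lesssim\mu(B(x,ar))$.

Since $\mu(B(x,2ar))\le e^{2a^2}p_r(x)$, the measure is doubling at small scales. By compactness it is doubling at all scales. Hence $e_r$ is bounded, and Theorem 3.1 applies. ∎

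### C.2. Proof of Theorem 3.3

The quantities $e_r$ and $H_r$ are unchanged when $\mu$ is multiplied by a constant, so we do not normalize the examples.

**(a)** Every nonempty compact subset of $\mathbb R^d$ is the support of a doubling measure [24].

**(b)** Let $x_n=1+1/n$ and $\mu=\delta_0+\sum_nm_n\delta_{x_n}$. Let $d_n>0$ be the distance from $x_n$ to the rest of the support. For $x\in\Sigma\setminus\{x_n\}$,
$$w_r(x,x_n)\,m_n\le\min\big(e^{-d_n^2/4r^2},\ m_ne^{2/r^2}\big).$$
The first bound uses $p_r(x)\ge g_r(x-x_n)m_n$ and $p_r(x_n)\ge m_n$. The second uses $p_r\ge e^{-2/r^2}$.

Choose $m_n\le2^{-n}$ so small that this minimum is at most $2^{-n}r^2$ for all $r\le1$. The atom at $0$ has weight at most $e^{-1/4r^2}$ from any other point. Hence $H_r$ is bounded.

**(c)** Fix $1<m<2$. Let $\phi(t)=c\int_0^t(1+s^2)^{-m/2}ds$, with $c$ chosen so that the range of $\phi$ has length $2\pi$. On the unit circle put
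$$\mu=\sum_{j\in\mathbb Z}\phi'(j)\,\delta_{e^{i\phi(j)}} .$$
The support is countably infinite, with one accumulation point. At the $j$-th atom let $\ell=\phi'(j)\approx(1+|j|)^{-m}$ be the local spacing, and at the accumulation point let $\ell=0$. Then $\mu(B(x,r))\approx r+\ell$ for $r\le1$, so $\mu$ is doubling.

Fix a small $\kappa>0$ and let $r$ be small. There are three cases.

*Case $\ell\ge r^{1-\kappa}$.* All other atoms lie in the Gaussian tail, so $|H_r|\lesssim1$.

*Case $r^{1+\kappa}\le\ell\le r^{1-\kappa}$.* Up to negligible tails, only the $O(r^{-3\kappa})$ atoms within distance $r^{1-2\kappa}$ matter. Here $1/|j|\approx\ell^{1/m}$. Compare these atoms with equal masses at spacing $\ell$ on the tangent line. Their positions divided by $r$, and their relative masses, differ by $O(r^{1/m-C\kappa})$. The lattice has $H_r=0$, so $r|H_r|\lesssim r^{1/m-C\kappa}$.

*Case $\ell\le r^{1+\kappa}$.* The function $\ell^{1-1/m}$ is comparable to the distance to the accumulation point. So the spacing is $\lesssim r^{1+\kappa}$ within distance $r^{1-\kappa/2}$ of $x$. If $F$ is supported there and $|F^{(n)}|\lesssim r^{-n}$, then
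$$\big|\partial_t^N\big(F(\phi(t))\phi'(t)\big)\big|\lesssim r^{\kappa N}\phi'(t).$$
By Poisson summation, the sums defining $p_r$ and $H_r$ differ from the corresponding arc length integrals by $O(r^{10})$. Thus $|H_r|\lesssim1$.

Altogether, $|H_r|\lesssim r^{1/m-1-C\kappa}$. Take $m$ close to $1$ and $\kappa$ small.

**(d)** Take three unit segments meeting at angles of $120^\circ$. Let $t(x)$ be the distance to the four vertices, and give the segments the density $t^p$. This measure is doubling, so $|H_r|\lesssim1/r$.

If $r\le t=t(x)$ and $|y-x|\le t/2$, then
$$w_r(x,y)\,t(y)^p=\frac{g_r(x-y)}{\sqrt{2\pi}\,r}\Big(1+O\Big(\frac{r+|y-x|}t\Big)\Big).$$
The leading term contributes nothing to $H_r$, by symmetry. The error and the Gaussian tail contribute $O(1/t)$. Hence $|H_r|\lesssim1/t$ for all $r$, and $\int|H_r|^pd\mu\lesssim1$. ∎

### C.3. Proof of Theorem 3.4

For probability measures on $\Omega$, the degree $p_r$ is bounded below on $\Omega$ when $r$ is bounded below. So $e_r(x)$ and $H_r(x)$ are jointly continuous in $(\mu,x,r)$ for $r>0$.

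**(i)** Pass to a weakly convergent subsequence, with limit $\mu$. Every point of $\operatorname{supp}\mu$ is a limit of points of $\operatorname{supp}\mu_n$. Continuity gives the liminf inequality, and Theorem 3.1 shows that $\mu$ is regular.

Let $E\ge1$ bound the energies. For $x\in\operatorname{supp}\mu_n$ and $\varepsilon_n<r\le1$, we have $p_r(x)\ge r^Ep_1(x)\gtrsim r^E$. By (A.1), every limit of such points lies in $\operatorname{supp}\mu$. This proves Hausdorff convergence, and hence $\mu\in\mathcal A$.

**(ii)** Approximate $\mu$ weakly by point clouds contained in $\Sigma$, each including a point of every $\Sigma\cap F_i$. For fixed $n$, the densities converge uniformly on $\Sigma\times[\varepsilon_n,1]$. Choose the $n$-th cloud so that both this error and its distance from $\mu$, in a metric for weak convergence, are at most $1/n$.

**(iii)** The class $\mathcal A$ contains finitely supported measures, and these are regular. So the infimum of $\mathrm{CURE}_0$ on $\mathcal A$ is finite. By (ii), the upper limit of the discrete infima is at most this number. The conclusion now follows from (i). ∎
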